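# An Additively Sharp Characterization of Pessiland

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pessiland is the hypothetical world in which NP is hard on average but one-way functions do not exist. Hirahara and Nanashima (2026) characterized it by the complexity of approximating the minimum length of a program that predicts labeled examples. If $\ell$ is the advice complexity of sampling the examples, their factor $\ell^{1-o(1)}$ captures the average-case hardness of NP, and their factor $O(\ell)$ captures one-way functions. We narrow this gap to an *additive* $O(\log \ell)$. For learning to error $1/(2\ell)$:

- NP is hard on average if and only if approximation within a factor $\ell-O(\log\ell)$ is hard on average.
- An infinitely-often one-way function exists if and only if approximation within the factor $\ell+\log\ell+8$ is hard on average.

In the weak-learning regime of the earlier work, where the advantage is $\gamma=o(1)$, we improve the two factors to $\Omega(\ell/\log(1/\gamma))$ and $(1+o(1))\ell$. Our hardness results hold in the realizable case, which answers the learning part of an open question of Hirahara and Nanashima.

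The hardness comes from a problem that assigns linear subspaces to variables. The matching algorithm is a boosting procedure that stores an example only while it is unable to predict.

## 1 Introduction

One-way functions imply that NP is hard on average, and the converse is a basic open problem in the foundations of cryptography. Impagliazzo [Imp95a] gave the name Pessiland to the world in which the converse fails. One way to measure our distance from excluding this world is to express both assumptions through a single problem, so that they differ only in a numerical parameter.

Hirahara and Nanashima [HN26] did this for the problem of learning minimum programs, with the approximation factor as the parameter. Their factors are measured against the advice complexity $\ell$ of sampling the examples. We determine the leading term of both factors.

**Main Theorem (informal).** *For every sufficiently large $\ell$, the following hold for learning to error $1/(2\ell)$, even in the realizable case.*

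- *NP is hard on average $\iff$ learning with factor $\ell-O(\log\ell)$ is hard on average.*
- *A one-way function exists $\iff$ learning with factor $\ell+\log\ell+8$ is hard on average.*

**Corollary (informal).** *Pessiland exists if and only if raising the approximation factor from $\ell-O(\log\ell)$ to $\ell+\log\ell+8$ turns learning from hard on some samplable distribution to easy on all of them.*

Liu and Pass [LP22] and Lu and Santhanam [LS24] expressed the two assumptions through conditional Kolmogorov complexity, with sublinear and polynomial time bounds respectively; see [GNO26] for background on learning and meta-complexity. The closest result to ours is that of [HN26], with factors $\ell^{1-o(1)}$ and $C\ell$ for a large constant $C$. The first version of that report stated the hardness factor as $\ell/\mathrm{polylog}(\ell)$, and our bounds exceed this as well. In both versions the ratio of the two factors is unbounded. Here it tends to 1.

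Section 1.1 states the results on learning, and Section 1.2 introduces the problem behind the hardness result.

### 1.1 Learning Minimum Programs

The next two definitions are from [HN26].

**Definition 1.1** (Advice complexity; informal, see Definition 3.2). A distribution has *advice complexity $\ell$* if a universal machine can sample it from a random string $r$ together with at most $\ell$ bits of advice. The advice may depend arbitrarily on $r$.

**Definition 1.2** (GapLearn). An instance of $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ consists of $1^n$, $1^s$, and sample access to a distribution $\mathcal E$ on $\{0,1\}^n\times\{0,1\}$ that is promised to have advice complexity $\ell$. The cases to be distinguished are:

- **(Yes)** Some linear-time program $h$ of length at most $s$ has $\Pr_{(x,b)\sim\mathcal E}[h(x)=b]\ge1-\varepsilon$.
- **(No)** Every program $h$ of length at most $\sigma s$ has $\Pr_{(x,b)\sim\mathcal E}[h(x)=b]\le(1+\gamma)/2$.

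As in [HN26], the parameters $\ell,\varepsilon,\gamma,\sigma$ do not grow with the instance.

**Theorem 1.3.** *There is a constant $c$ such that $\mathrm{Gap}^{0,\gamma}_\sigma\mathrm{Learn}[\ell]$ is NP-hard under randomized many-one reductions for all integers $1\le t\le\ell$, all $\gamma\in(0,1)$, and all $\sigma$ with*
$$1\le\sigma\le\gamma^{1/t}\cdot\frac{\ell}{t}-c\log\frac{2\ell}{t}.$$

The choice $t=1$ gives the factor $\gamma\ell-O(\log\ell)$. For small $\gamma$ we take $t=\lceil\log(1/\gamma)\rceil$. Then $\gamma^{1/t}\ge1/2$, which gives the factor $\ell/(4t)$ whenever $\ell/t$ exceeds an absolute constant.

Call a problem *hard on average* if it lies outside $\mathsf{HeurBPP}$ for some polynomial-time samplable distribution.

**Corollary 1.4.** *Let $\ell,\gamma,\sigma$ be as in Theorem 1.3, and let $0\le\varepsilon<(1-\gamma)/2$. Then $\mathsf{DistNP}\not\subseteq\mathsf{HeurBPP}$ if and only if $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ is hard on average.*

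On the side of one-way functions, we bring the leading constant down to 1, even when $\gamma$ is close to 1. Let $H$ be the binary entropy function.

**Theorem 1.5.** *There is a constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $\gamma\in(0,1)$, $0\le\varepsilon<(1-\gamma)/32$, and*
$$\sigma\ge\frac{\ell+\log\frac1{1-\gamma}+7}{1-H\!\left(\frac{16\varepsilon}{1-\gamma}\right)}.$$
*Then an infinitely-often one-way function exists if and only if $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ is hard on average.*

Substituting parameters in Corollary 1.4 and Theorem 1.5 gives the characterization.

**Corollary 1.6** (Characterization of Pessiland). *Fix one of rows (a)–(c) below, and let $\ell$ be sufficiently large. Pessiland exists if and only if $\mathrm{Gap}^{\varepsilon,\gamma}_{\sigma_1}\mathrm{Learn}[\ell]$ is hard on average and $\mathrm{Gap}^{\varepsilon,\gamma}_{\sigma_2}\mathrm{Learn}[\ell]$ is not.*

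| | $\varepsilon$ | $\gamma$ | $\sigma_1$ | $\sigma_2$ |
|---|---|---|---|---|
| [HN26] | some positive $o(1)$ | some $o(1)$ | $\ell^{1-o(1)}$ | $C\ell$ |
| (a) | any $o(1)$, including $0$ | any $o(1)$ that is $2^{-o(\ell)}$ | $\ell/(4\lceil\log(1/\gamma)\rceil)$ | $(1+o(1))\ell$ |
| (b) | $0$ | any constant in $(0,1)$ | $\gamma\ell-O(\log\ell)$ | $\ell+O(1)$ |
| (c) | any value in $[0,\ell^{-3}]$ | $1-1/\ell$ | $\ell-O(\log\ell)$ | $\ell+\log\ell+8$ |

Row (c) is the Main Theorem. Row (a) is the regime of [HN26]. There we do not obtain a bounded ratio $\sigma_2/\sigma_1$, but the choice of $\gamma$ can make the ratio grow as slowly as desired.

### 1.2 Minimum Satisfying Subspace Assignment Problem

The reductions of [Hir22; HN26] pass through Boolean assignments to monotone formulas. We use a linear-algebraic problem instead.

**Definition 1.7** (GapMSSA). An instance of $\mathrm{Gap}^\gamma_\sigma\mathrm{MSSA}[\ell]$ consists of:

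- a finite set of vertices $u$, each with a nonzero space $X_u=\mathbb F_2^{d_u}$ and a weight $w(u)>0$;
- a list of *tests*, each a nonempty affine subspace of $X=\bigoplus_uX_u$ of dimension at most $\ell$;
- a size parameter $s>0$.

The weights and $s$ are rationals with a common denominator, written in unary. An *assignment* is a space $L=\bigoplus_uL_u$, where each $L_u\subseteq X_u$ is a linear subspace. Its weight is $w(L)=\sum_uw(u)\dim L_u$, and $\mathrm{sat}(L)$ is the fraction of tests that intersect $L$. The cases are:

- **(Yes)** Some $L$ has $w(L)\le s$ and $\mathrm{sat}(L)=1$.
- **(No)** Every $L$ with $w(L)\le\sigma s$ has $\mathrm{sat}(L)\le\gamma$.

**Theorem 1.8.** *Let $k,t$ be positive integers, let $r=2\lceil\log(k+1)\rceil+3$, and let $1\le\sigma<k-1$. Then $\mathrm{Gap}^\gamma_\sigma\mathrm{MSSA}[t(k+r+1)]$ is NP-hard for $\gamma=\left(\frac{\sigma+2}{k+1}\right)^t$.*

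### 1.3 Perspective: How Much of the Gap Remains?

These results do not rule out Pessiland. For each constant $\gamma$, NP-hardness at a sufficiently large multiple of $\ell$ under parametric-honest nonadaptive reductions would give $\mathsf{NP}\subseteq\mathsf{coAM}$ [HN26, Theorem 6.4 and Lemma 6.12]. Row (b) reaches this barrier up to a constant factor. The gap left in row (c) has the same order as the cost of making an $\ell$-bit advice string self-delimiting.

Hirahara and Nanashima point to boosting as a possible source of useful adaptive reductions. Our proof of Theorem 1.5 is of this kind, with a constant number of adaptive rounds.

## 2 Technical Overview

The proof consists of three reductions:

1. from NP to GapMSSA;
2. from GapMSSA to GapLearn;
3. from GapLearn to inverting a constant number of functions.

### 2.1 NP-Hardness via Subspaces

In the reduction to learning, the advice complexity is essentially the dimension of a test. A test may therefore involve many vertices, provided that it has few degrees of freedom. This is the free-bit measure for PCPs [BGS98]. Chan's theorem [Cha16] supplies affine constraints with $r$ free bits and $2^r-1$ queries.

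Each of our vertices holds a $k$-bit linear sketch of an assignment to Chan's instance. A test compares sketches that differ along a single direction of $\mathbb F_2^k$, in the spirit of the Grassmann and shortcode tests [KMS17; BKS19; MZ26]. It has dimension about $k+r$.

An honest vertex uses one dimension. A cheating vertex gains freedom from a direction only if its subspace contains that direction, and containing all directions costs $k+1$ dimensions. Without this freedom the cheater can only choose among $2^k$ partial assignments, and $r=O(\log k)$ suffices for a union bound over them.

As in [Hir22], we then attach long random keys to the vertices and reveal inner products with them. A test plays the role of the set of reconstruction vectors of a span program [KW93]. Soundness follows from the Fourier list bound behind the Goldreich–Levin theorem [GL89], together with a count of dimensions.

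### 2.2 Boosting with Few Stored Examples

Without one-way functions, one can predict the next label of any samplable process [IL90; NR06; HN23]. In [HN26], a predictor trained on $O(s)$ examples is converted into a program by paying about $\ell$ bits per example. To obtain the leading constant 1, we must reach high accuracy with barely more than $s$ examples.

We use smooth boosting [Imp95b; Ser03] with a single memory shared by all rounds. A round adds examples to the memory only as long as the predictor has almost no advantage, as in the compression schemes obtained from mistake-bounded learners [FW95]. Each stored label then carries nearly one bit of surprise. A consistent program of length $s$ limits the total surprise to about $s$ bits.

### Organization of This Paper

Section 3 fixes conventions. Section 4 proves Theorem 1.8, Section 5 proves Theorem 1.3 and Corollary 1.4, and Section 6 proves Theorem 1.5. Section 7 lists open problems.

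## 3 Preliminaries

Logarithms are in base 2, and $\circ$ denotes concatenation. Programs run on a fixed prefix-free universal machine $U$ with an auxiliary input. For every machine $M$ and string $p$, the computation $M(p;\cdot)$ has a program of length $|p|+2\lceil\log(|p|+1)\rceil+O_M(1)$. Its running time is polynomial in $|p|$ and the number of simulated steps.

Linear time means at most $c_0n$ steps for a fixed $c_0\ge1$. When we view a program as a Boolean function, we give it the value 0 wherever it fails to output a bit. This can only increase its accuracy.

### 3.1 Average-Case Complexity and Cryptography

A samplable distribution $\mathcal D=\{\mathcal D_\nu\}$ over GapLearn instances is given by a polynomial-time sampler. On input $1^\nu$, it outputs $1^n$, $1^s$, and a circuit that samples $\mathcal E$. Our algorithms use only samples from $\mathcal E$.

A distributional promise problem is in $\mathsf{HeurBPP}$ if it has a *heuristic scheme* [BT06]. This is a randomized algorithm that also receives $\nu$ and $\delta$ and runs in time $\mathrm{poly}(\nu/\delta)$. The instances that satisfy the promise and on which it errs with probability above $1/4$ must have $\mathcal D_\nu$-measure at most $\delta$.

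Following [HN26], *Pessiland exists* means that $\mathsf{DistNP}\not\subseteq\mathsf{HeurBPP}$ and there is no infinitely-often one-way function.

**Theorem 3.1** ([IL89]). *Suppose there is no infinitely-often one-way function. Let $\{f_\kappa\}$ be a polynomial-time computable family on inputs of length $\mathrm{poly}(\kappa)$, and let $p$ be a polynomial. Then there is a randomized polynomial-time algorithm $I$ such that, for all large $\kappa$ and uniform $\omega$, the pairs $(\omega,f_\kappa(\omega))$ and $(I(1^\kappa,f_\kappa(\omega)),f_\kappa(\omega))$ have statistical distance at most $1/p(\kappa)$.*

### 3.2 Sampling with Advice

**Definition 3.2** ([HN26, Definition 3.11]). A distribution $\mathcal E$ on $\{0,1\}^n$ has *advice complexity $\ell$* if there is a function $\alpha\colon\{0,1\}^{2^{2n}}\to\{0,1\}^{\le\ell}$ such that:

- $U(\alpha(r);r,n)$ halts with an output in $\{0,1\}^n\cup\{\bot\}$ for every $r$;
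- for uniform $r$, the output is $\bot$ with probability at most $1/4$;
- conditioned on not being $\bot$, the output is within statistical distance $2^{-2n}$ of $\mathcal E$.

A labeled example $(x,b)$ is identified with $x\circ b$. We need two consequences of the definition.

**Fact 3.3.** *There is a constant $c_U$ with the following property. Suppose $x=c\circ x'$, where $|c|=\ell\ge0$, the string $x'$ is uniform, and $(c,b)$ is a function of $x'$. Then the distribution of $(x,b)$ has advice complexity $\ell+2\lceil\log(\ell+2)\rceil+c_U$.*

*Proof.* A fixed machine takes $x'$ from the beginning of $r$, receives $c\circ b$ as advice, and outputs $c\circ x'\circ b$. ∎

**Fact 3.4.** *Every finite nonempty family of distributions on $\{0,1\}^n$ with advice complexity $\ell$ satisfies $\sum_e\max_{\mathcal E}\mathcal E(e)\le2^{\ell+2}$.*

*Proof.* Each member satisfies
$$\mathcal E(e)\le\frac43\sum_{|a|\le\ell}\Pr_r[U(a;r,n)=e]+2^{-2n}.$$
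The right side does not depend on $\mathcal E$, and its sum over $e$ is at most $\frac43\cdot2^{\ell+1}+1\le2^{\ell+2}$. ∎

## 4 NP-Hardness of Minimum Satisfying Subspace Assignment

### 4.1 Hadamard Constraints

Let $q=2^r-1$, and let $\mathrm{Had}_r=\{(\langle y,p\rangle)_{p\in\mathbb F_2^r\setminus\{0\}}:y\in\mathbb F_2^r\}\subseteq\mathbb F_2^q$. A *Hadamard instance* $\Phi$ has a set $V$ of variables and a list of $M$ constraints on an assignment $\phi\colon V\to\mathbb F_2$. Each constraint has the form
$$(\phi(v_1)+b_1,\dots,\phi(v_q)+b_q)\in\mathrm{Had}_r$$
for variables $v_i$ and bits $b_i$. Let $\mathrm{val}(\Phi)$ be the largest fraction of constraints that can be satisfied together.

The subgroup $\mathrm{Had}_r$ is balanced and pairwise independent, so Chan's theorem applies to it.

**Theorem 4.1** ([Cha16]). *For every $r\ge2$ and $\zeta>0$, it is NP-hard to distinguish $\mathrm{val}(\Phi)\ge1-\zeta$ from $\mathrm{val}(\Phi)\le2^{r-q}+\zeta$.*

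We use its consequence for partial assignments. For $D\subseteq V$ and a constraint $C$, let $j_D(C)$ be the number of positions $i\in[q]$ with $v_i\in D$. Call $C$ *compatible* with $\phi\colon D\to\mathbb F_2$ if some extension of $\phi$ satisfies $C$.

**Lemma 4.2.** *If $\mathrm{val}(\Phi)\le2^{r+1-q}$, then for every $D\subseteq V$ and $\phi\colon D\to\mathbb F_2$,*
$$\mathbb E_C\left[\mathbf 1[C\text{ is compatible with }\phi]\cdot2^{j_D(C)}\right]\le2^{r+1}.$$

*Proof.* Extend $\phi$ uniformly at random. A compatible constraint has at most $q-j_D(C)$ variables outside $D$, so it is satisfied with probability at least $2^{j_D(C)-q}$. The expected fraction of satisfied constraints is at most $\mathrm{val}(\Phi)$. ∎

### 4.2 Proof of Theorem 1.8

Take $r$ as in the theorem. Since $r\le2k+3$ and $q\ge4(k+1)^2$,
$$\frac{k+r+2}{q}\le\frac1{k+1}.\tag{1}$$
Let $\Phi$ be an instance from Theorem 4.1 with $\zeta=\min\{2^{r-q},(k+1)^{-2}\}$, and discard unused variables. Let $\mu$ be the distribution of the variable at a uniform position of a uniform constraint. Put $G=\mathbb F_2^k$. We first treat $t=1$.

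**Vertices.** For each tuple $u=(u_g)_{g\in G}\in V^G$ there is a *main vertex*, with
$$X_u=\mathbb F_2\times G,\qquad w(u)=\prod_{g\in G}\mu(u_g).$$
These weights sum to 1. For each constraint $C$ there is a *slack vertex*, with $X_C=\mathbb F_2$ and $w(C)=(k+1)/M$. Let $e_C\in X$ be the nonzero vector of $X_C$.

**Tests.** Independently choose a uniform direction $g\in G$, a uniform constraint $C$, and $u_{g'}\sim\mu$ for each $g'\ne g$. For $v\in V$, let $u[v]$ be the tuple completed by putting $v$ in position $g$.

Let $y\in G$, and let $\beta$ be a satisfying assignment to the variables of $C$. Define $a(y,\beta)\in X$ to have the component
$$(1,\ y+\beta(v)g)$$
at $u[v]$ for each variable $v$ of $C$, and to be zero elsewhere. Let $B$ be the set of all these vectors. The test is the affine hull $A$ of $B\cup\{e_C\}$.

The set $B$ is empty or an affine subspace of dimension at most $k+r$, so $\dim A\le k+r+1$. The elements of $A$ whose $C$-component is zero are exactly those of $B$.

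A sample from $\mu$ is a uniform choice among $qM$ occurrences of variables. Hence the tests form a uniform list, which can be built in polynomial time for fixed $k$.

**Lemma 4.3.** *The construction has the following properties.*

*(a) (Completeness.) If $\mathrm{val}(\Phi)\ge1-\zeta$, some $L$ has $w(L)\le1+\frac1{k+1}$ and $\mathrm{sat}(L)=1$.*

*(b) (Soundness.) If $\mathrm{val}(\Phi)\le2^{r-q}+\zeta$, every $L$ has $\mathrm{sat}(L)\le\frac{w(L)+1}{k+1}$.*

*Proof.* (a) Let $\phi$ satisfy at least a $1-\zeta$ fraction of the constraints. Let $L_u$ be spanned by $(1,\sum_g\phi(u_g)g)$. Let $L_C=\mathbb F_2$ if $\phi$ violates $C$, and $L_C=0$ otherwise. The weight is at most $1+(k+1)\zeta\le1+\frac1{k+1}$.

A test with a violated constraint meets $L$ in $e_C$. Every other test meets $L$ in $a(y,\beta)$, where $\beta$ is the restriction of $\phi$ and $y=\sum_{g'\ne g}\phi(u_{g'})g'$.

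(b) Split $w(L)=w_{\rm main}+w_{\rm slack}$ according to the two kinds of vertices. The fraction of tests with $L_C\ne0$ is $w_{\rm slack}/(k+1)$. Any other test meets $L$ only if the event $S=\{B\cap L\ne\emptyset\}$ occurs. It suffices to prove
$$\Pr[S]\le\frac{w_{\rm main}+1}{k+1}.$$

Call a pair $(u,g)$ *free* if $L_u$ contains both $(0,g)$ and a vector with first coordinate 1. Suppose $L_u$ contains a vector with first coordinate 1 and has dimension $d$. Then exactly $2^{d-1}$ directions are free for $u$. Since $2^d/d$ is nondecreasing on the positive integers, $2^{d-1-k}\le d/(k+1)$. Therefore
$$\Pr_{u\sim w,\ g\sim G}[(u,g)\text{ is free}]\le\frac{w_{\rm main}}{k+1}.\tag{2}$$

Now fix $g$ and $(u_{g'})_{g'\ne g}$, leaving only $C$ random. Put
$$D=\{v\in V:(u[v],g)\text{ is not free}\},\qquad j=j_D(C).$$
For $y\in G$ and $v\in D$, at most one bit $b$ satisfies $(1,y+bg)\in L_{u[v]}$, since otherwise $(u[v],g)$ would be free. Let $\phi_y(v)$ be this bit, or 0 if there is none. The $2^k$ partial assignments $\phi_y$ do not depend on $C$.

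If $a(y,\beta)\in L$, then $\beta$ agrees with $\phi_y$ on the variables of $C$ that lie in $D$. So $S$ implies that $C$ is compatible with some $\phi_y$. Summing Lemma 4.2 over $y$ gives $\mathbb E_C[\mathbf 1_S\,2^j]\le2^{k+r+1}$. Since $j\le(k+r+1)+2^{j-(k+r+1)}$, we obtain $\mathbb E_C[\mathbf 1_S\,j]\le k+r+2$. By (1),
$$\Pr_C[S]\le\mathbb E_C\left[1-\frac jq\right]+\frac{\mathbb E_C[\mathbf 1_S\,j]}q\le\mu(V\setminus D)+\frac1{k+1}.$$
Finally, average over $g$ and $(u_{g'})_{g'\ne g}$. The average of $\mu(V\setminus D)$ is the left side of (2), which proves the bound. ∎

*Proof of Theorem 1.8.* Take $t$ disjoint copies of the construction. The tests are all products $A_1\times\dots\times A_t$ with one test from each copy, and the size parameter is $s=t(1+\frac1{k+1})$. Completeness follows from Lemma 4.3(a).

For soundness, let $L=L^1\oplus\dots\oplus L^t$ have weight at most $\sigma s\le t(\sigma+1)$. By Lemma 4.3(b) and the AM–GM inequality,
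$$\mathrm{sat}(L)=\prod_{i=1}^t\mathrm{sat}(L^i)\le\prod_{i=1}^t\frac{w(L^i)+1}{k+1}\le\left(\frac{\sigma+2}{k+1}\right)^t.\qquad∎$$

## 5 From MSSA to Learning with Small Advice

The next reduction loses arbitrarily little in $\sigma$ and $\gamma$.

**Lemma 5.1.** *Let $1\le\sigma'<\sigma$ and $0<\gamma<\gamma'<1$. There is a randomized polynomial-time many-one reduction from $\mathrm{Gap}^\gamma_\sigma\mathrm{MSSA}[\ell]$ to*
$$\mathrm{Gap}^{0,\gamma'}_{\sigma'}\mathrm{Learn}\big[\ell+2\lceil\log(\ell+2)\rceil+c_U\big].$$
*On instances of length $N$, it errs with probability at most $2^{-N}$.*

*Proof.* Scale the weights and $s$ to be positive integers. Let $M$ be the number of tests, $d=\dim X$, and $W=\sum_uw(u)$. Fix rationals $0<\tau\le(\gamma'-\gamma)/2$ and $1<\theta<\sigma/\sigma'$. Let $\lambda$ be a sufficiently large polynomial in $N$. The new size parameter is $s'=\lfloor\theta\lambda s\rfloor$.

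The reduction chooses independent uniform linear maps $F_u\colon X_u\to\mathbb F_2^{\lambda w(u)}$. Let $F=\bigoplus_uF_u\colon X\to\mathbb F_2^{\lambda W}$.

**The distribution $\mathcal E$.** Choose a uniform string $\iota$ of $\lceil\log(M/\tau)\rceil$ bits. Let $A_\iota$ be test number $\iota\bmod M$; its distribution is within statistical distance $\tau$ of a uniform test. Use a fixed representation $A_\iota=a_0+\mathrm{span}(a_1,\dots,a_\ell)$, in which generators may be zero. Choose a uniform $z\in\mathbb F_2^{\lambda W}$ and a uniform padding string $\pi$, and put
$$c_i=\langle F(a_i),z\rangle\ \ (i\in[\ell]),\qquad x=c\circ\iota\circ z\circ\pi,\qquad b=\langle F(a_0),z\rangle.$$
The length of $\pi$ is a sufficiently large polynomial in $N$ and $\lambda$.

Fact 3.3 gives the stated advice complexity. The lemma now follows from two claims.

**Claim 5.2** (completeness). *For a Yes instance and every $F$, some linear-time program of length at most $s'$ has no error on $\mathcal E$.*

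**Claim 5.3** (soundness). *For a No instance, with probability at least $1-2^{-N}$ over $F$, every program $h$ of length at most $\sigma's'$ has $\mathbb E_{\mathcal E}[(-1)^{h(x)+b}]\le\gamma'$.*

*Proof of Claim 5.2.* Let $L$ have weight at most $s$ and meet every test. The program stores the instance, a basis of each $L_u$, and the images of these basis vectors under $F_u$. Its length is at most $\lambda s+\mathrm{poly}(N)+O(\log\lambda)\le s'$.

On input $x$, it solves a linear system to find $y\in\mathbb F_2^\ell$ with $a=a_0+\sum_iy_ia_i\in L$. It computes $F(a)$ from the stored images and outputs
$$\langle F(a),z\rangle+\sum_iy_ic_i=b.$$
It never reads $\pi$, so a long enough padding makes its running time at most $|x|$. ◇

*Proof of Claim 5.3.* Fix $h$ before choosing $F$. For each $\iota$ and $c\in\mathbb F_2^\ell$, define
$$g_{\iota,c}(z)=\mathbb E_\pi\left[(-1)^{h(c\circ\iota\circ z\circ\pi)}\right],\qquad\widehat g_{\iota,c}(\xi)=\mathbb E_z\left[g_{\iota,c}(z)(-1)^{\langle\xi,z\rangle}\right].$$
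Let $\Xi$ be the set of $\xi$ such that $|\widehat g_{\iota,c}(\xi)|>\tau2^{-\ell}$ for some $\iota$ and $c$. This set does not depend on $F$. By Parseval's identity,
$$|\Xi|\le Q:=2^{|\iota|+3\ell}/\tau^2=\mathrm{poly}(N).$$
Define an assignment $L^h$ by $L^h_u=\mathrm{span}\{a_u:a\in X,\ F(a)\in\Xi\}$, where $a_u$ is the $u$-component of $a$.

We first bound the advantage of $h$ in terms of $L^h$. Expand in characters the indicator that $c_i=\langle F(a_i),z\rangle$ for all $i$. This gives
$$\mathbb E\left[(-1)^{h(x)+b}\mid\iota\right]=2^{-\ell}\sum_{c,y\in\mathbb F_2^\ell}(-1)^{\langle c,y\rangle}\,\widehat g_{\iota,c}\Big(F\big(a_0+\textstyle\sum_iy_ia_i\big)\Big).$$
If $A_\iota$ misses $L^h$, none of the frequencies on the right belongs to $\Xi$, so the expression is at most $\tau$. Hence
$$\mathbb E\left[(-1)^{h(x)+b}\right]\le\mathrm{sat}(L^h)+2\tau.\tag{3}$$

We next bound the weight of $L^h$. Suppose $w(L^h)>\sigma s$. Choosing a basis from each spanning set gives linearly independent sets $I_u\subseteq X_u$ with two properties:

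- $\sum_uw(u)|I_u|>\sigma s$;
- $F_u$ maps each vector of $I_u$ into the projection of $\Xi$ to block $u$.

There are at most $2^{d^2}$ choices of independent sets $(I_u)_u$. For a fixed choice, the images of these at most $d$ vectors are independent and uniform in their blocks. Consequently,
$$\Pr_F[w(L^h)>\sigma s]\le2^{d^2}Q^d\,2^{-\lambda\sigma s}.$$

There are at most $2^{\sigma'\theta\lambda s+1}$ programs to consider, and $\sigma'\theta<\sigma$. For a large enough polynomial $\lambda$, a union bound shows that all of them have $w(L^h)\le\sigma s$, except with probability $2^{-N}$. Then $\mathrm{sat}(L^h)\le\gamma$, and (3) proves the claim. ◇ ∎

*Proof of Theorem 1.3.* Put $x=\ell/t$. For a large constant $c_1$, let $k=\lfloor x-c_1\log(2x)\rfloor$ and $c=c_1+4$. The assumption $\sigma\ge1$ ensures that $k\ge1$.

With $r$ as in Theorem 1.8, we have $r+1=O(\log(2x))$. Also $\log(\ell+2)\le\log(3tx)=O(t\log(2x))$. So for large enough $c_1$,
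$$t(k+r+1)+2\lceil\log(\ell+2)\rceil+c_U\le\ell.$$
Put $\sigma_0=\sigma+1$. Then
$$\sigma_0+2\le\gamma^{1/t}x-c_1\log(2x)-1<\gamma^{1/t}(k+1).$$
Thus $\sigma_0<k-1$, and $\gamma_0:=\left(\frac{\sigma_0+2}{k+1}\right)^t<\gamma$. Apply Theorem 1.8 with factor $\sigma_0$, and then Lemma 5.1 to pass from $(\sigma_0,\gamma_0)$ to $(\sigma,\gamma)$. ∎

*Proof of Corollary 1.4.* Suppose the learning problem is not hard on average, and take any problem in $\mathsf{DistNP}$. Composing its sampler with the reduction of Theorem 1.3 gives a samplable distribution of learning instances. We may assume that the reduction errs with probability at most $1/100$.

Run a heuristic scheme for this distribution with parameter $\delta/100$, amplified to error $1/100$. By Markov's inequality, for all but a $\delta$ fraction of the original inputs, the reduction produces an exceptional instance with probability at most $1/100$. The composition is therefore a heuristic scheme for the original problem.

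Conversely, suppose $\mathsf{DistNP}\subseteq\mathsf{HeurBPP}$. Put $\eta=(1-\gamma)/2>\varepsilon$, and draw $O(s/(\eta-\varepsilon)^2)$ examples. Ask whether some linear-time program of length at most $s$ has empirical error at most $(\varepsilon+\eta)/2$. By Hoeffding's inequality and a union bound, the answer decides the learning instance with probability at least $0.99$. The question is an NP query with a samplable distribution, so the same Markov argument gives a heuristic scheme. ∎

## 6 Boosting from Inversion and Consequences

The main work in Theorem 1.5 is the following direction.

**Theorem 6.1.** *Let $\ell,\varepsilon,\gamma,\sigma$ be as in Theorem 1.5. If there is no infinitely-often one-way function, then $(\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell],\mathcal D)\in\mathsf{HeurBPP}$ for every samplable $\mathcal D$.*

In Sections 6.1–6.4 we fix $\mathcal D$ and assume that there is no infinitely-often one-way function.

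### 6.1 Predicting Labels by Inversion

**Lemma 6.2.** *Let $j,d$ be constants. Let $G$ be a randomized polynomial-time algorithm that, given $1^\kappa$ and an index $a\in\{0,\dots,\kappa^2\}^j$, outputs a string $Y$ and a bit $b$. There is a randomized polynomial-time algorithm $P$ with Boolean output such that, for all large $\kappa$ and every $a$,*
$$\mathbb E_Y\Big|\Pr[P(1^\kappa,a,Y)=1]-\Pr[b=1\mid Y]\Big|\le\kappa^{-d}.$$

*Proof.* Encode $a$ with $O(\log\kappa)$ bits. Apply Theorem 3.1 to the map $(a,\omega)\mapsto(a,Y)$, where $\omega$ denotes the coins of $G$. The algorithm $P$ inverts $(a,Y)$ and outputs the bit that $G$ produces from the recovered coins.

Averaged over $a$, the displayed quantity is at most the statistical error of the inverter. Each $a$ has probability $\kappa^{-O(1)}$, so a small enough inverse-polynomial error gives the bound for every $a$. ∎

### 6.2 The Boosting Tester

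**Constants.** Put
$$\eta=\frac{1-\gamma}2,\qquad\varepsilon'=\frac{8\varepsilon}\eta<\frac12,\qquad\Lambda=\ell+5+\log\frac1\eta.$$
We use only that $\sigma>\Lambda/(1-H(\varepsilon'))$. Slightly increasing $\varepsilon$ and $\gamma$ enlarges the promise and preserves these strict inequalities, so we may assume that both are rational.

Choose a rational $\rho$ with $1/(1-H(\varepsilon'))<\rho<\sigma/\Lambda$. By continuity, there is a rational $\beta>0$ such that $\varepsilon'+\beta\le1/2$ and
$$\frac1\rho+H(\varepsilon'+\beta)+\log\left(\frac12+5\beta\right)\le-\beta.\tag{4}$$
Let $\theta\le\eta\beta/8$ be a negative power of two, and put $T=\theta^{-2}+1$. Choose an integer $R$ with $(1-\eta/8)^R\le\beta$.

The tester receives $\nu$, $1^\kappa$, and an instance $(1^n,1^s,\mathcal E)$ from $\mathcal D_\nu$. In the analysis, $\kappa$ exceeds $\nu$, the running time of the sampler of $\mathcal D_\nu$, and a sufficiently large constant. In particular, $n,s\le\kappa$. Put $m=\lceil\rho s\rceil$ and $\bar m=\lceil\rho\kappa\rceil\ge m$.

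**Filtered distributions.** The tester builds randomized hypotheses $f_1,\dots,f_T$, which are always evaluated with fresh coins. For an example $e=(x,b)$, define
$$Z_j(e)=\theta\sum_{i<j}(-1)^{f_i(x)+b},\qquad\psi(z)=\min\{1,\max\{0,1-z\}\},\qquad\mu_j=\mathbb E[\psi(Z_j(e))].$$
The last expectation is over $e\sim\mathcal E$ and the coins of the hypotheses.

To sample from $\mathcal E_j$, draw $e\sim\mathcal E$ and keep it with probability $\psi(Z_j(e))$. Return the first example kept in $R$ trials, or a fresh example from $\mathcal E$ if none is kept. When $\mu_j>0$,
$$\mathcal E_j=(1-\xi_j)\mathcal F_j+\xi_j\mathcal E,\quad\text{where}\quad\mathcal F_j(e)=\frac{\mathcal E(e)\,\mathbb E[\psi(Z_j(e))\mid e]}{\mu_j},\quad\xi_j=(1-\mu_j)^R.$$
In particular,
$$\mu_j\ge\eta/8\quad\Longrightarrow\quad\xi_j\le\beta\ \text{ and }\ \mathcal E_j(e)\le(8/\eta)\,\mathcal E(e)\text{ for all }e.\tag{5}$$

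**Rounds.** For $j=1,\dots,T$, the tester performs the following steps, using a predictor $P_j$ defined below.

1. Compute an estimate $\tilde\mu_j$ of $\mu_j$ within $\eta/8$.
2. Draw a *stream* $e_{j,1},\dots,e_{j,\bar m}$ of independent examples from $\mathcal E_j$.
3. For each $i\in[\bar m]$, form the candidate
$$f_{j,i}(x)=P_j\big(1^\kappa,\ (\nu,m_1,\dots,m_{j-1},i),\ (n,s,S_1,\dots,S_{j-1},e_{j,1},\dots,e_{j,i-1},x)\big).$$
Estimate its accuracy on $\mathcal E_j$ within $\beta$, using fresh samples.
4. Let $i$ be the first index whose estimate is at least $1/2+2\beta$, and set $f_j=f_{j,i}$ and $m_j=i-1$. If there is none, set $f_j\equiv0$ and $m_j=\bar m$. Store $S_j=(e_{j,1},\dots,e_{j,m_j})$.

Let $J$ be the first $j$ with $\tilde\mu_j\le\eta/4$, or $T+1$ if there is none. The tester **accepts** if and only if $J\le T$ and $m_1+\dots+m_{J-1}<m$.

**Predictors.** We define $P_j$ by induction on $j$, through a sampler $G_j$. On index $(\nu,a_1,\dots,a_{j-1},i)$, this sampler draws an instance from $\mathcal D_\nu$, simulates the first $j-1$ rounds, and draws stream $j$. It outputs the label of $e_{j,i}$ as $b$, together with a string $Y$ consisting of:

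- $n$ and $s$;
- the first $a_{j'}$ examples of stream $j'$, for each $j'<j$;
- the examples $e_{j,1},\dots,e_{j,i-1}$ and the unlabeled part of $e_{j,i}$.

Indices out of range produce a fixed output. The numbers $a_{j'}$ need not equal the numbers $m_{j'}$ of the simulated run, and $G_j$ does not condition on such an equality.

The sampler $G_j$ uses only $P_1,\dots,P_{j-1}$. Let $P_j$ be its predictor from Lemma 6.2, with $d=T+3$. Since $T$ is constant, the tester runs in polynomial time.

Each estimate uses enough samples to fail with probability at most $2^{-\kappa}$. Call a run *accurate* if no estimate fails. On every instance, a run is accurate with probability at least $1-1/\kappa$. In an accurate run, (5) applies to every $j<J$, and $\mu_J\le3\eta/8$ if $J\le T$.

**Lemma 6.3.** *If an accurate run rejects, then $m_1+\dots+m_{J-1}\ge m$.*

*Proof.* Otherwise $J=T+1$ and every $m_j$ is less than $\bar m$. Each $f_j$ then has accuracy at least $1/2+\beta$ on $\mathcal E_j$. Write $u_j=(-1)^{f_j(x)+b}$, so that $\mathbb E_{\mathcal E_j}[u_j]\ge2\beta$. By (5), $\mathbb E_{\mathcal F_j}[u_j]\ge\beta$. Given $e$, the variables $u_j$ and $Z_j$ are independent, so
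$$\mathbb E_{\mathcal E}[u_j\psi(Z_j)]=\mu_j\,\mathbb E_{\mathcal F_j}[u_j]\ge\eta\beta/8\ge\theta.$$

Let $\Psi(z)=\int_z^\infty\psi$, which is nonnegative. Since $\psi$ is 1-Lipschitz,
$$\Psi(z+\theta u)\le\Psi(z)-\theta u\psi(z)+\theta^2/2\qquad\text{for }u=\pm1.$$
Thus $\mathbb E[\Psi(Z_j)]$ starts at $\Psi(0)=1/2$ and drops by at least $\theta^2/2$ in each round. After $T$ rounds it is negative, a contradiction. ∎

### 6.3 Completeness

**Lemma 6.4.** *For every sufficiently large constant $K$, the Yes instances with $s\ge K\log\kappa$ that the tester rejects with probability above $1/4$ have $\mathcal D_\nu$-measure at most $8/\kappa$.*

*Proof.* Probabilities are over both the instance and the run. For each Yes instance, fix a witnessing program $h^*$. On other instances, let $h^*\equiv0$.

Fix a tuple $a=(a_1,\dots,a_j)\in\{0,\dots,\bar m\}^j$ with $j\le T$ and sum $N\ge K\log\kappa$. Concatenate the first $a_{j'}$ examples of streams $j'=1,\dots,j$ to obtain $(x_1,b_1),\dots,(x_N,b_N)$. For each $k\in[N]$, define:

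- $Y_k$ to consist of $n,s$, the first $k-1$ of these examples, and $x_k$;
- $\mathcal E^{(k)}$ to be the distribution of the stream containing the $k$th example;
- $f^{(k)}$ to be the candidate obtained from the first $k-1$ examples by the formula in Step 3, with the $a_{j'}$ in place of the $m_{j'}$;
- $\tilde p_k$ to be the probability, over its own coins, that $f^{(k)}(x_k)=b_k$;
- $p_k$ to be the conditional probability of the observed label $b_k$ given $Y_k$.

Let $B_a$ be the event that the instance is a Yes instance with $m=N$ and that, for every $k$, on $\mathcal E^{(k)}$ the candidate $f^{(k)}$ has accuracy at most $1/2+3\beta$ and $h^*$ has error at most $\varepsilon'$. We bound $\Pr[B_a]$ in three steps.

*Concentration.* Reveal the instance and the run in chronological order. Both $f^{(k)}$ and $\mathcal E^{(k)}$ are determined before the $k$th example is drawn. At that time, the conditional mean of $\tilde p_k$ is the accuracy of $f^{(k)}$, and that of $\mathbf 1[h^*(x_k)\ne b_k]$ is the error of $h^*$. By Azuma's inequality, outside an event of probability $2e^{-\beta^2N/2}$, the event $B_a$ implies
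$$\sum_k\tilde p_k\le(1/2+4\beta)N\quad\text{and}\quad\#\{k:h^*(x_k)\ne b_k\}\le(\varepsilon'+\beta)N.\tag{6}$$

*Prediction.* The pair $(Y_k,b_k)$ has exactly the output distribution of one of the samplers $G_{j'}$ at a fixed index. Hence $\mathbb E|p_k-\tilde p_k|\le\kappa^{-T-3}$. By Markov's inequality, $\sum_k|p_k-\tilde p_k|\le\beta N$ except with probability $\kappa^{-T-3}/\beta$. Together with (6) and the AM–GM inequality, this gives
$$\prod_kp_k\le(1/2+5\beta)^N.\tag{7}$$

*Counting.* Fix a program $h$ and a pattern $v\in\mathbb F_2^N$. Given $Y_k$, the ratio $\mathbf 1[b_k=h(x_k)+v_k]/p_k$ has mean at most 1, and all earlier ratios are determined. The product of the $N$ ratios therefore has mean at most 1. By Markov's inequality, the probability that $h$ has error pattern $v$ and (7) holds is at most $(1/2+5\beta)^N$.

Under $B_a$, the program $h^*$ has length at most $N/\rho$. There are at most $2^{N/\rho+1}$ such programs, and at most $2^{H(\varepsilon'+\beta)N}$ patterns allowed by (6). By (4), the union bound over all of them is at most $2^{1-\beta N}$.

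Combining the three steps, for large $K$ and $\kappa$,
$$\Pr[B_a]\le2e^{-\beta^2N/2}+\kappa^{-T-3}/\beta+2^{1-\beta N}\le\kappa^{-T-2}.$$
There are at most $T(\bar m+1)^T\le\kappa^{T+1}$ tuples $a$. So some $B_a$ occurs with probability at most $1/\kappa$.

Now consider an accurate run that rejects a Yes instance with $s\ge K\log\kappa$. By Lemma 6.3, there is a first $j<J$ with $m_1+\dots+m_j\ge m$. Take
$$a=\Big(m_1,\dots,m_{j-1},\ m-\sum_{j'<j}m_{j'}\Big).$$
Every candidate $f^{(k)}$ for this tuple was passed over in Step 4, so its accuracy is at most $1/2+3\beta$. By (5), $h^*$ has error at most $\varepsilon'$ on each $\mathcal E^{(k)}$. Thus $B_a$ occurs.

Including inaccurate runs, the probability of drawing such a Yes instance and rejecting it is at most $2/\kappa$. Markov's inequality completes the proof. ∎

### 6.4 Soundness

As in [HN26], the short program will recover a good random choice by exhaustive search. This is allowed because programs in the No case have no time bound.

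**Lemma 6.5.** *For every sufficiently large constant $K$, the No instances with $s\ge K\log\kappa$ that the tester accepts with probability above $1/4$ have $\mathcal D_\nu$-measure at most $1/\kappa$.*

*Proof.* Let $\Omega\subseteq\{0,1\}^\kappa$ be the set of seeds for which the sampler of $\mathcal D_\nu$ produces a distribution with advice complexity $\ell$. This set can be enumerated from $(\nu,\kappa)$. Indeed, Definition 3.2 allows finitely many functions $\alpha$, and a valid one is confirmed after finitely many computations halt.

Put $N=\lfloor\kappa|\Omega|/2^\kappa\rfloor$, and let $\Omega'$ consist of the first $\lceil N2^\kappa/\kappa\rceil$ enumerated seeds. Then $\Omega'$ is computable from $(\nu,\kappa,N)$, and $\Omega\setminus\Omega'$ has measure at most $1/\kappa$.

Fix $n$ and $s\ge K\log\kappa$. Let $\mathcal I$ be the set of instances with these parameters that come from $\Omega'$ and are accepted with probability above $1/4$. It has at most $2^\kappa$ members. It is computable from $(\nu,\kappa,N,n,s)$, because acceptance probabilities can be calculated by enumeration. It suffices to show that $\mathcal I$ contains no No instance, and we may assume that it is nonempty.

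*Records.* A *record* is a tuple $S=(S_1,\dots,S_j)$ of fewer than $T$ lists of examples, with fewer than $m$ examples in total. An accepting run has the record $(S_1,\dots,S_{J-1})$.

With $\nu,\kappa,n,s$ fixed, a record determines the hypotheses $f_1,\dots,f_j$ by the formula in Step 3, with $i=|S_{j'}|+1$ in round $j'$. Let $h_S(x)$ be the more likely value of their majority vote on $x$, breaking all ties in favor of 0.

Suppose an accurate run accepts with record $S$. If $h_S(x)\ne b$, the vote is wrong with probability at least $1/2$. A wrong vote has $Z_J\le0$, and hence $\psi(Z_J)=1$. Therefore
$$\Pr_{\mathcal E}[h_S(x)\ne b]\le2\mu_J\le3\eta/4<\eta.\tag{8}$$

*A small family of hypotheses.* Let $Q(e)$ be the maximum of $\mathcal E(e)$ over the instances in $\mathcal I$. Give a record the weight
$$\mathrm{wt}(S)=\prod_{e\in S}\frac{8Q(e)}\eta,$$
where examples are counted with multiplicity. By Fact 3.4, $\sum_e8Q(e)/\eta\le2^\Lambda$. So the total weight of all records is at most $\Gamma=Tm^T2^{\Lambda m}$.

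Fix an instance in $\mathcal I$. The lists $S_1,\dots,S_{j-1}$ determine $\mathcal E_j$, and $S_j$ must be a prefix of stream $j$. Hence the probability that a run is accurate and accepts with record $S$ is at most $\prod_j\prod_{e\in S_j}\mathcal E_j(e)$. If this event is possible at all, (5) bounds the product by $\mathrm{wt}(S)$.

A run is accurate and accepts with probability at least $1/8$. So the records that satisfy (8) for this instance have total weight at least $1/8$.

Draw $\lceil8\Gamma(\kappa+1)\rceil$ records independently, with probabilities proportional to their weights. For a fixed instance, none of them satisfies (8) with probability at most $e^{-\kappa-1}$. By a union bound, there is a family of at most $2^{\Lambda m}\kappa^{O(1)}$ Boolean functions that contains, for each instance in $\mathcal I$, a function with error less than $\eta$.

*A short program.* The program stores $(\nu,\kappa,N,n,s)$ and an index. It computes $\mathcal I$, finds the lexicographically first smallest family with this property, and evaluates the indexed function. Its length is at most
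$$\Lambda m+O(\log\kappa)\le\Lambda\rho s+C\log\kappa.$$
The constant $C$ does not depend on $K$, since neither the tester nor this search uses $K$. As $\Lambda\rho<\sigma$, the length is at most $\sigma s$ for large $K$.

Thus every instance in $\mathcal I$ has a program of length at most $\sigma s$ with accuracy greater than $1-\eta=(1+\gamma)/2$. None of them is a No instance. ∎

### 6.5 Equivalence with One-Way Functions

*Proof of Theorem 6.1.* Fix $K$ large enough for Lemmas 6.4 and 6.5. Given $\nu$ and $\delta$, choose $\kappa=\mathrm{poly}(\nu/\delta)$ that meets the conditions of Section 6.2 and is at least $9/\delta$.

If $s<K\log\kappa$, there are at most $2\kappa^K$ programs of length at most $s$. Run each with the linear time bound and estimate its error within $(\eta-\varepsilon)/3$, with total failure probability at most $1/4$. Accept if some estimate is at most $(\varepsilon+\eta)/2$. Whenever the estimates succeed, the answer is correct.

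If $s\ge K\log\kappa$, run the tester. By the two lemmas, the exceptional instances have measure at most $9/\kappa\le\delta$. ∎

*Proof of Theorem 1.5.* Theorem 6.1 gives one direction. The other is the standard argument from pseudorandomness.

Suppose an infinitely-often one-way function exists. By [HILL99], there is a pseudorandom generator, secure for infinitely many $\nu$, that stretches $\nu$ bits to $N=2^{\lceil2\log\nu\rceil}$ bits. The sampler of $\mathcal D_\nu$ chooses $y\in\{0,1\}^N$ to be pseudorandom or uniform, each with probability $1/2$. It sets $s=2\nu$ and takes $n$ to be a large polynomial in $\nu$. An example is $(x,y_{i(x)})$, where $x\in\{0,1\}^n$ is uniform and $i(x)$ is the index given by its first $\log N$ bits. By Fact 3.3, the advice complexity is at most $\ell_0:=c_U+2$.

For large $\nu$, a pseudorandom $y$ gives a Yes instance, witnessed by a program that stores the seed. By Hoeffding's inequality and a union bound, a uniform $y$ gives a No instance except with probability $2^{2\sigma\nu+1}e^{-\gamma^2N/2}=o(1)$.

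A heuristic scheme with $\delta=1/100$ would therefore distinguish the two choices of $y$ with advantage at least $1/3$ for all large $\nu$. This contradicts the security of the generator. ∎

## 7 Open Problems

- Is learning NP-hard within a factor $\Omega(\ell)$ when $\gamma=o(1)$? For constant $\gamma$, can either of the factors $\gamma\ell-O(\log\ell)$ and $\ell+O(1)$ be moved to meet the other?
- Can the additive gap be reduced to $O(1)$ under a suitable convention for encoding advice?
- Do these bounds hold when $\ell$ grows with the instance? Our running times are polynomial only for fixed $\ell$.
- Our reduction avoids monotone formulas, so it does not improve the factor $\ell^{1-o(1)}$ of [HN26] for the Collective Minimum Monotone Satisfying Assignment problem. Is that problem NP-hard within a factor $\Omega(\ell)$?
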